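# On the rank deficiency of the Jiang–Sidiropoulos matrix for unique Candecomp/Parafac and Indscal solutions with full column rank in one mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(A,B,C)$ be a Candecomp/Parafac (CP) solution with $R$ components and $C$ of full column rank. The solution is unique if a matrix $U$, built from the $2\times2$ minors of $A$ and $B$, has full column rank. Stegeman proved the converse for $\operatorname{rank}(A)\ge R-1$. We determine how much of this converse survives for smaller ranks. If $\operatorname{rank}(A)=R-c$ and the solution is unique over the complex field, then $U$ has nullity at most $c(c-1)/2$. This bound is attained for all $c\ge2$ and $R\ge 2c+1$, and it can fail for solutions that are unique over the real field only. Whatever the rank of $A$, complex uniqueness forces $U$ to have at least half of full column rank. Over either field, the smallest rank of $U$ for a unique solution is $R^2/4+O(R^{3/2})$ for CP and $R^2/3+O(R^{3/2})$ for Indscal. Finally, full column rank of $U$ is necessary for Indscal uniqueness if $\operatorname{rank}(A)\ge R-2$ or $R\le6$, but not if $R=7$ and $\operatorname{rank}(A)=4$.

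## 1. Introduction

The Candecomp/Parafac (CP) model of Carroll and Chang [4] and Harshman [12] fits to an $I\times J\times K$ array a sum

$$\sum_{g=1}^R a_g\circ b_g\circ c_g \tag{1.1}$$

of $R$ outer products. The vectors are collected in component matrices $A$ ($I\times R$), $B$ ($J\times R$) and $C$ ($K\times R$). The Indscal model adds the constraint $B=A$. We take $R\ge2$, and let $\mathbb F$ stand for $\mathbb R$ or $\mathbb C$. A solution is *unique over* $\mathbb F$ if every way of writing the array (1.1) with $R$ such terms over $\mathbb F$ has the same terms, up to their order. A real solution that is unique over $\mathbb C$ is also unique over $\mathbb R$.

We write $r_A$ for the rank of $A$. Its k-rank $k_A$ is the largest $k$ for which any $k$ columns are linearly independent. The classical sufficient condition for uniqueness, due to Kruskal [15], is $k_A+k_B+k_C\ge2R+2$.

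Throughout this paper, $C$ has full column rank. Put $\Phi(d)=A\operatorname{diag}(d)B^T$, and let $\omega(d)$ count the nonzero elements of $d$. Jiang and Sidiropoulos [13] showed that uniqueness over $\mathbb F$ is then equivalent to

$$d\in\mathbb F^R,\quad \operatorname{rank}\Phi(d)\le1\quad\Longrightarrow\quad\omega(d)\le1. \tag{1.2}$$

With $B=A$, the same condition characterizes Indscal uniqueness [19, Section 5]. The $2\times2$ minors of $\Phi(d)$ are the elements of $U\hat d$, where $\hat d=(d_gd_h)_{g<h}$ and $U$ is a matrix with $R(R-1)/2$ columns that depends only on $(A,B)$. We denote its nullity by

$$\nu=R(R-1)/2-\operatorname{rank}(U).$$

Thus $\nu=0$ is sufficient for uniqueness [13]. De Lathauwer [7] obtained this condition independently, together with an algebraic algorithm.

Stegeman [19] proved that Kruskal's condition implies $\nu=0$. He also proved a converse to the result of [7,13]: if $r_A\ge R-1$, then uniqueness implies $\nu=0$. For $r_A=R-2$ this is false, by a $3\times3\times5$ example of Stegeman and Ten Berge [20]. For Indscal, Stegeman found no unique solution with $\nu>0$ and asked whether one exists.

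Later work has extended the sufficient conditions in several directions. Domanov and De Lathauwer [8,10] used larger minors and equations of higher degree. Lovitz and Petrov [16] replaced k-ranks by ranks of column subsets. Johnston, Lovitz and Vijayaraghavan [14] and Dastidar, Weicht and Wein [6] established ranges of $R$ in which $\nu=0$ for generic $(A,B)$. The generic uniqueness bounds of Domanov and De Lathauwer [9] reach values of $R$ for which $U$ has too few independent rows to have full column rank. For instance, $I=7$ and $R=21$ gives a negative answer to Stegeman's question. These results do not say how large $\nu$ can be for a unique solution, and we know of no earlier bound of that kind beyond $r_A\ge R-1$.

We prove such bounds and construct solutions that meet them. Let $c=R-r_A$.

1. Uniqueness over $\mathbb C$ implies $\nu\le c(c-1)/2$. Equality occurs for all $c\ge2$ and $R\ge2c+1$ (Theorems 3.1 and 3.3). The bound also holds for real solutions that satisfy a simple rank condition, but uniqueness over $\mathbb R$ alone is not enough.
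2. Uniqueness over $\mathbb C$ implies $\operatorname{rank}(U)\ge R(R-1)/4$. Over $\mathbb R$ the same holds up to a term $R^{3/2}/2$. The constant $1/4$ is optimal over both fields (Theorem 4.1).
3. For Indscal, over both fields, the optimal constant is $1/3$. Uniqueness implies $\nu=0$ when $c\le2$ or $R\le6$, and neither limit can be raised (Theorems 5.1 and 5.2).

Section 2 describes the null space of $U$. Section 3 treats the bound in terms of $c$, and Section 4 the bound in terms of $R$. Indscal is the subject of Section 5, and Section 6 is a discussion.

## 2. Structure of the null space of U

As in [19], let $\tilde A$ and $\tilde B$ be the matrices of $2\times 2$ minors of $A$ and $B$, and let $U=\tilde A\odot\tilde B$ be their column-wise Khatri–Rao product. The element of $U$ in row $(i<k,\ j<l)$ and column $(g<h)$ is

$$(a_{ig}a_{kh}-a_{ih}a_{kg})(b_{jg}b_{lh}-b_{jh}b_{lg}). \tag{2.1}$$

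Neither $\nu$ nor (1.2) is affected by premultiplying $A$ and $B$ by nonsingular matrices [19, Lemma 2.2]. The same is true for deleting zero rows, rescaling columns, and jointly permuting columns. Condition (1.2) implies that $k_A\ge2$, that $k_B\ge2$, and that $\Phi$ is injective.

Let $\mathcal K$ be the space of symmetric $R\times R$ matrices $D$ for which $(d_{gh})_{g<h}$ lies in the null space of $U$. The diagonal of $D$ is free, so

$$\dim\mathcal K=R+\nu. \tag{2.2}$$

Up to a change of basis, this is the space computed by the algorithms in [7,14]. Let $B_j$ be the diagonal matrix holding row $j$ of $B$. For symmetric $D$, define $M_{jl}=AB_jDB_lA^T$. Its $(i,k)$ element is

$$t_{ij,kl}=\sum_{g,h}d_{gh}\,a_{ig}b_{jg}\,a_{kh}b_{lh}. \tag{2.3}$$

**Lemma 2.1.** *A symmetric matrix $D$ lies in $\mathcal K$ if and only if $M_{jl}=M_{lj}$ for all $j$ and $l$.*

**Proof.** In $t_{ij,kl}-t_{il,kj}$ the terms with $g=h$ cancel. The terms $(g,h)$ and $(h,g)$ add up to $d_{gh}$ times (2.1). ∎

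Let $e_g$ denote the $g$th unit vector. We call component $g$ *isolated* if $e_g$ has a neighborhood in $\mathbb C^R$ in which $\operatorname{rank}\Phi(d)\le1$ holds only for multiples of $e_g$. If the solution is unique over $\mathbb C$, then all components are isolated. The next lemma gives another sufficient condition.

**Lemma 2.2.** *Let $U_g$ consist of the $R-1$ columns of $U$ whose index pair contains $g$. If $U_g$ has full column rank, then component $g$ is isolated.*

**Proof.** A vector near $e_g$ can be rescaled so that $d_g=1$. Let $\delta$ contain its other elements. Then $U\hat d=U_g\delta+O(\|\delta\|^2)$, which is nonzero for small $\delta\ne0$. ∎

We will use the following standard facts; see [18].

**(D)** If $m$ polynomials vanish at a point of an irreducible complex affine variety of dimension $n$, then their common zero set in that variety has dimension at least $n-m$. This remains true within every Euclidean neighborhood of the point.

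## 3. When A has rank R − c

The main result of this section extends Stegeman's converse from $c\le1$ to all $c$.

**Theorem 3.1.** *Let $k_C=R$ and $r_A=R-c$. If the CP solution is unique over $\mathbb C$, then $\nu\le c(c-1)/2$.*

The roles of $A$ and $B$ may be exchanged. Only local information is needed for the proof, and we obtain the following stronger statement.

**Proposition 3.2.** *Let $k_A\ge2$, $k_B\ge2$ and $r_A=R-c$. Suppose there are $r_A$ isolated components whose columns in $A$ are linearly independent. Then $\nu\le c(c-1)/2$.*

By Lemma 2.2, this covers every real or complex solution for which all $U_g$ have full column rank. The bound cannot be lowered.

**Theorem 3.3.** *For all $c\ge2$ and $R\ge2c+1$, there are real $A$ and $B$ with $r_B\le r_A=R-c$ such that $(A,B,I_R)$ is unique over $\mathbb C$ and $\nu=c(c-1)/2$.*

The proofs are given in Sections 3.1 and 3.2. Section 3.3 derives a uniqueness test for $c=2$. Section 3.4 shows that $\mathbb C$ cannot be replaced by $\mathbb R$ in Theorem 3.1.

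### 3.1. Proof of Proposition 3.2

We count the matrices of rank $r_A$ in $\mathcal K$ in two ways. One of the counts passes from a rank condition to commuting matrices. That device is known from Strassen [22] and from flat extensions of moment matrices [5,1].

We work over $\mathbb C$, which does not change $\nu$, and write $r=r_A$. We may assume that components $1,\dots,r$ are isolated and that $A=[\,I_r\ \ P\,]$. Some combination of the rows of $B$ has no zero element. We make it the first row and rescale the columns so that $B_1=I_R$. Since $k_B\ge2$, the columns of $B$ are now distinct. Hence we can also arrange that $B_2=\operatorname{diag}(\tau_1,\dots,\tau_R)$ with distinct $\tau_g$. These operations preserve isolation.

Partition $D\in\mathcal K$ into blocks, with $D_{11}$ of size $r\times r$. The diagonal matrix $D_0=\operatorname{diag}(I_r,O)$ lies in $\mathcal K$. Let $\mathcal V$ be the set of all $D\in\mathcal K$ in a small neighborhood of $D_0$ that satisfy

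$$D_{22}=D_{21}D_{11}^{-1}D_{12}. \tag{3.1}$$

Both sides of (3.1) are symmetric $c\times c$ matrices. After multiplication by $\det D_{11}$, we have $c(c+1)/2$ polynomial equations, all satisfied by $D_0$. From (2.2) and (D) we get

$$\dim\mathcal V\ \ge\ R+\nu-c(c+1)/2. \tag{3.2}$$

We now determine $\mathcal V$. Let $D\in\mathcal V$. By (3.1),

$$D=HD_{11}H^T,\qquad H=\begin{bmatrix}I_r\\ D_{21}D_{11}^{-1}\end{bmatrix}.$$

The matrix $AH$ is close to $I_r$, and therefore nonsingular. Put

$$Q=H(AH)^{-1},\qquad G=(AH)D_{11}(AH)^T,\qquad L_j=AB_jQ.$$

Then $G$ is nonsingular, $D=QGQ^T$, $L_1=AQ=I_r$, and $M_{jl}=L_jGL_l^T$. By Lemma 2.1 we have $M_{l1}=M_{1l}$, that is,

$$L_lG=GL_l^T. \tag{3.3}$$

It follows that $M_{jl}=L_jL_lG$. A second use of Lemma 2.1 shows that $L_1,\dots,L_J$ commute.

At $D=D_0$ we have $Q=[\,I_r\ \ O\,]^T$ and $L_2=\operatorname{diag}(\tau_1,\dots,\tau_r)$. For $D$ near $D_0$, the matrix $L_2$ therefore has distinct eigenvalues, with eigenvectors $f_1,\dots,f_r$ close to the unit vectors. Since the $L_j$ commute with $L_2$, each $f_g$ is an eigenvector of every $L_j$. Column $j$ of $\Phi(Qf_g)$ equals $AB_jQf_g=L_jf_g$, which is a multiple of $f_g$. Hence $\Phi(Qf_g)$ has rank at most 1.

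The vector $Qf_g$ is close to $e_g$, and component $g$ is isolated. So $Qf_g=\lambda_ge_g$ with $\lambda_g\ne0$. Multiplying by $A$ shows that $f_g$ is $\lambda_g$ times the $g$th unit vector of $\mathbb C^r$. Thus $Q=[\,I_r\ \ O\,]^T$ and $L_2=\operatorname{diag}(\tau_1,\dots,\tau_r)$. Now (3.3) with $l=2$ forces $G$ to be diagonal.

Consequently, $\mathcal V$ lies in the $r$-dimensional space of diagonal matrices $\operatorname{diag}(G,O)$. By (3.2),

$$\nu\le r-R+c(c+1)/2=c(c-1)/2.\qquad∎$$

### 3.2. Proof of Theorem 3.3

First let $R=2c+1$. Let $\mathcal P_k$ be the space of complex polynomials in $(x,y)$ of degree at most $k$. It has dimension $(k+1)(k+2)/2$.

We use a classical consequence of Rolle's theorem [17, Part V]. If the real polynomials $p_b$ are not all zero and $\deg p_b<n_b$, then $\sum_b p_b(x)e^{bx}$ has fewer than $\sum_b n_b$ real zeros, counted with multiplicity. Taking real and imaginary parts gives:

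**(Z)** If $0\ne p\in\mathcal P_k$, then $p(x,e^x)$ has fewer than $\dim\mathcal P_k$ real zeros, counted with multiplicity.

Put $m_1=\dots=m_{R-1}=1$ and $m_R=1+c(c-1)/2$. Consider the algebra of truncated Taylor series at the points $x=1,\dots,R$:

$$\mathcal O=\bigoplus_{g=1}^R\mathbb C[x]\big/\big((x-g)^{m_g}\big).$$

Its dimension is $R+c(c-1)/2=\dim\mathcal P_c$. Expanding $p(x,e^x)$ defines a ring homomorphism from $\mathbb C[x,y]$ to $\mathcal O$. By (Z) it maps $\mathcal P_c$ bijectively onto $\mathcal O$, and we identify these two spaces.

Let $\sigma_g\in\mathcal O$ equal $(x-g)^{m_g-1}$ in summand $g$ and zero in the other summands. A polynomial in the span of the $\sigma_g$ gives a zero of multiplicity at least $c(c-1)/2=\dim\mathcal P_{c-2}$ at $x=R$. By (Z) and a dimension count,

$$\mathcal O=\mathcal P_{c-2}\oplus\operatorname{span}\{\sigma_1,\dots,\sigma_R\}. \tag{3.4}$$

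Let $a_g$ contain the $c+1$ coefficients of the terms of degree $c$ in the polynomial $\sigma_g\in\mathcal P_c$. These coefficients are real, and they represent the class of $\sigma_g$ in $\mathcal O/\mathcal P_{c-1}$. By (3.4), $r_A=c+1=R-c$. Let $b_g=(1,g,e^g)^T$.

We verify (1.2) over $\mathbb C$. For $\beta\in\mathbb C^3$ and $\ell=\beta_1+\beta_2x+\beta_3y$, we have $\ell\sigma_g=(b_g^T\beta)\sigma_g$ in $\mathcal O$. Hence $\Phi(d)\beta$ is the class of $\ell\sigma$ modulo $\mathcal P_{c-1}$, where $\sigma=\sum_g d_g\sigma_g$.

Suppose $\operatorname{rank}\Phi(d)\le1$. Then there are linearly independent $\ell_1,\ell_2\in\mathcal P_1$, and $p_1,p_2\in\mathcal P_{c-1}$, with

$$\ell_1\sigma=p_1,\qquad \ell_2\sigma=p_2\qquad\text{in }\mathcal O.$$

The polynomial $\ell_2p_1-\ell_1p_2\in\mathcal P_c$ vanishes in $\mathcal O$, so it is the zero polynomial. After homogenization, $\ell_1$ and $\ell_2$ are coprime linear forms. Therefore $p_1=\ell_1q$ and $p_2=\ell_2q$ for some $q\in\mathcal P_{c-2}$. It follows that both $\ell_1$ and $\ell_2$ annihilate $\sigma-q$ in $\mathcal O$.

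If $(g,e^g)$ is not a common zero of $\ell_1$ and $\ell_2$, then one of them is invertible in summand $g$, and $\sigma-q$ vanishes there. At most one $g$ gives a common zero. For that $g$, the polynomial $x-g$ is a linear combination of $\ell_1$ and $\ell_2$, so it annihilates $\sigma-q$. In all cases, $\sigma-q$ is a multiple of a single $\sigma_g$. By (3.4), $q=0$ and $\omega(d)\le1$.

The matrix $U$ has $c(2c+1)$ columns and $3c(c+1)/2$ rows. Hence $\nu\ge c(c-1)/2$, and Theorem 3.1 gives equality.

To increase $R$ by one, replace $A$ and $B$ by $\operatorname{diag}(A,1)$ and $\operatorname{diag}(B,1)$. This leaves $c$ unchanged and keeps the dependencies among the old columns of $U$. It also preserves (1.2), because ranks add over diagonal blocks and $\Phi$ is injective. Theorem 3.1 again gives equality. ∎

Nullities of order $c^2/2$ do not require special matrices. For $I=c+2$, $J=3$ and $R=2c+2$, generic solutions are unique [9, Corollary 1.7], and counting rows gives $\nu\ge(c+1)(c-4)/2$.

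### 3.3. A necessary and sufficient CP uniqueness condition

Stegeman [19, Section 6] noted that treating $r_A=R-2$ by his method would require a long analysis of column dependencies. In the complex case, Theorem 3.1 reduces the question to the inspection of one vector.

**Corollary 3.4.** *Let $k_C=R$ and $r_A=R-2$. The CP solution is unique over $\mathbb C$ if and only if either $\nu=0$, or $\nu=1$ and a vector spanning the null space of $U$ is not of the form $\hat d$ with $d\in\mathbb C^R$.*

**Proof.** Theorem 3.1 rules out $\nu\ge2$. Condition (1.2) says that no nonzero $\hat d$ lies in the null space. A complex multiple of a vector $\hat d$ is again of that form. ∎

### 3.4. An example

We construct a real $8\times3\times16$ solution with $R=16$ and $c=8$ that is unique over $\mathbb R$. Its matrix $U$ is $84\times120$. Hence $\nu\ge36$, whereas $c(c-1)/2=28$.

Index the components by the grid points $p=(s,t)\in\{1,2,3,4\}^2$, and let $b_p=(1,s,t)^T$. With $\mathrm i=\sqrt{-1}$, define

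$$N(x,y)=\begin{bmatrix}x-1&1-y&0&0\\0&x-2&2-y&0\\0&0&x-3&3-y\\ \mathrm i(4-y)&0&0&x-4\end{bmatrix}=N(0,0)+xI_4-yS.$$

The matrix $S$ is nonsingular, and

$$\det N(x,y)=\varphi(x)-\mathrm i\,\varphi(y),\qquad \varphi(x)=(x-1)(x-2)(x-3)(x-4).$$

The leading form $x^4-\mathrm iy^4$ has no nontrivial real zero. So the zeros of $\det N$ in the real projective plane are exactly the grid points. At a grid point both partial derivatives of $\det N$ are nonzero. Hence $N(p)$ has rank 3, and we let $v_p$ span its null space.

For fixed $s$, the four vectors $v_{(s,t)}$ are eigenvectors of $S^{-1}N(s,0)$ with distinct eigenvalues, so they form a basis of $\mathbb C^4$. Let $V$ be the $8\times16$ matrix whose column $p$ is $v_p$ stacked on $sv_p$. Its eight columns with $s\le2$ are linearly independent, and so are its other eight columns.

Rescale each $v_p$ by a complex number $\lambda_p$. By Laplace expansion, the determinant of $V$ stacked on its complex conjugate is then a nonzero polynomial in the $\lambda_p$ and $\bar\lambda_p$. We fix a scaling for which it does not vanish. For $z,z'\in\mathbb C^4$, this gives

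$$\operatorname{Re}\big((z+sz')^Tv_p\big)=0\ \text{ for all }p\quad\Longrightarrow\quad z=z'=0. \tag{3.5}$$

In particular, the vectors $(\operatorname{Re}z^Tv_p)_p$ with $z\in\mathbb C^4$ form an 8-dimensional subspace of $\mathbb R^{16}$. Let $A$ be a real $8\times16$ matrix with this null space.

Suppose $d$ is real and $\operatorname{rank}\Phi(d)\le1$. Then there are linearly independent real $\ell_1,\ell_2\in\mathcal P_1$, and $z_1,z_2\in\mathbb C^4$, such that

$$\ell_k(p)\,d_p=\operatorname{Re}z_k^Tv_p\qquad\text{for all }p\text{ and }k=1,2. \tag{3.6}$$

The row vector $q=\ell_2z_1^T-\ell_1z_2^T$ satisfies $\operatorname{Re}(q(p)v_p)=0$ for all $p$. Choose $\mu\in\mathbb C^4$ so that $q-\mu^TN$ has no term in $y$. Since $N(p)v_p=0$, (3.5) yields $q=\mu^TN$.

Assume that $\mu\ne0$. Then $\det N$ vanishes at the common zero of $\ell_1$ and $\ell_2$ in the real projective plane. This zero is therefore a grid point $p=(s,t)$, and $\mu^TN(p)=0$. After a real change of basis, which only rescales $q$ and $\mu$, we have $\ell_1=x-s$ and $\ell_2=y-t$. Comparing coefficients gives $z_2=-\mu$ and $z_1^T=-\mu^TS$. By (3.6) at $p$, both $\mu^Tv_p$ and $\mu^TSv_p$ have zero real part.

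On the other hand, the adjugate of $N(p)$ is $\kappa v_p\mu^T$ for some $\kappa\ne0$. Differentiating the determinant gives

$$\kappa\,\mu^Tv_p=\varphi'(s),\qquad \kappa\,\mu^TSv_p=\mathrm i\,\varphi'(t).$$

So these two numbers are nonzero and their quotient is not real, which is a contradiction.

Hence $\mu=0$, and therefore $z_1=z_2=0$. By (3.6), $d_p\ne0$ is possible only at a common zero of $\ell_1$ and $\ell_2$. Thus $\omega(d)\le1$, and the solution is unique over $\mathbb R$.

## 4. When A and B have arbitrary ranks

If $r_A$ and $r_B$ are both small compared to $R$, Theorem 3.1 still allows $\operatorname{rank}(U)$ to be a vanishing fraction of $R^2$. This does not happen.

**Theorem 4.1.** *Let $k_C=R$.*

*(a) If the CP solution is unique over $\mathbb C$, then $\operatorname{rank}(U)\ge R(R-1)/4$.*

*(b) If it is real and unique over $\mathbb R$, then $\operatorname{rank}(U)\ge R(R-1)/4-R^{3/2}/2$.*

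*(c) Over either field, the smallest rank of $U$ among unique solutions with $R$ components is $R^2/4+O(R^{3/2})$.*

Parts (a) and (b) use only one property of the space $\Phi(\mathbb F^R)$. For subspaces $\mathcal A\subseteq\mathbb F^I$ and $\mathcal B\subseteq\mathbb F^J$, let $\mathcal A\otimes\mathcal B$ be the space of matrices with columns in $\mathcal A$ and rows in $\mathcal B$. Let $\varepsilon\ge0$. We call a linear space $\mathcal W$ of $I\times J$ matrices *$\varepsilon$-thin* if

$$\dim\big(\mathcal W\cap(\mathcal A\otimes\mathcal B)\big)\le(\dim\mathcal A-1)(\dim\mathcal B-1)+1+\varepsilon \tag{4.1}$$

for all nonzero $\mathcal A$ and $\mathcal B$. Subspaces of an $\varepsilon$-thin space are $\varepsilon$-thin.

**Proposition 4.2.** *If $\Phi$ is injective and $\Phi(\mathbb F^R)$ is $\varepsilon$-thin, then $\nu\le R(R-1)/4+\varepsilon R/2$.*

We prove the proposition in Section 4.1 and deduce the theorem in Section 4.2.

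### 4.1. Proof of Proposition 4.2

We remove first one column at a time and then one row at a time. Slicing of this kind is familiar from Cartan's test for prolongations [3] and from Green's proof of Macaulay's theorem [2, Section 4.2]. Here it is combined with (4.1) at every step.

For a space $\mathcal W$ of $I\times J$ matrices, we define two spaces of arrays.

- $\mathcal S(\mathcal W)$ consists of the arrays $(s_{ijl})$ that are symmetric in $(j,l)$ and whose slices $S_l=(s_{ijl})_{i,j}$ all lie in $\mathcal W$.
- $\mathcal T(\mathcal W)$ consists of the arrays $(t_{ij,kl})$ that are symmetric in $(i,k)$ and in $(j,l)$, and whose slices $T_{kl}=(t_{ij,kl})_{i,j}$ all lie in $\mathcal W$.

For integers $n,m\ge0$, put

$$\gamma(n,m)=\frac{m(2n-m+3)}4,\qquad \Gamma(n,m)=\max_{k=0,\dots,m}\gamma(n,k).$$

The function $\Gamma$ is nondecreasing in both arguments. Since $\gamma(n,k)-\gamma(n,k-1)=(n+2-k)/2$, we have

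$$\Gamma(n,m)=\gamma\big(n,\min(m,n+1)\big). \tag{4.2}$$

Expanding both sides also verifies the identity

$$\gamma(n,k)-\gamma(n-s,k-1)=\tfrac12\big[\,n+(s-1)(k-1)+1\,\big]. \tag{4.3}$$

**Lemma 4.3.** *Let $\mathcal W\subseteq\mathbb F^I\otimes\mathcal B$ be $\varepsilon$-thin, with $\dim\mathcal W=n$ and $\dim\mathcal B=m$. Then $\dim\mathcal S(\mathcal W)\le\Gamma(n,m)+\varepsilon m/2$.*

**Proof.** We use induction on $m$, the case $m=0$ being trivial. After a change of basis, $\mathcal B$ is spanned by the first $m$ unit vectors. Let $\mathcal A$ be the space of $m$th columns of the matrices in $\mathcal W$, and let $s=\dim\mathcal A$. The matrices in $\mathcal W$ with zero $m$th column form a space $\mathcal W_0$ of dimension $n-s$.

Consider the linear map that sends an array in $\mathcal S(\mathcal W)$ to its slice $S_m$. By symmetry, column $l$ of $S_m$ equals column $m$ of $S_l$. Hence the kernel of this map lies in $\mathcal S(\mathcal W_0)$, and its image lies in $\mathcal W\cap(\mathcal A\otimes\mathcal B)$. Let $p$ be the dimension of the image. By the induction hypothesis, it suffices to show that

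$$p+\Gamma(n-s,m-1)\le\Gamma(n,m)+\varepsilon/2. \tag{4.4}$$

If $s=0$, then $p=0$ and (4.4) holds. Let $s\ge1$ and put $k=\min(m,n-s+2)$. By (4.2), $\Gamma(n-s,m-1)=\gamma(n-s,k-1)$. We claim that

$$p\le n\qquad\text{and}\qquad p\le(s-1)(k-1)+1+\varepsilon. \tag{4.5}$$

The first inequality is clear. If $k=m$ or $s=1$, the second follows from (4.1). Otherwise $s-1$ and $k-1=n-s+1$ are positive integers with sum $n$. Their product is then at least $n-1$, so the second inequality follows from the first.

Averaging the two inequalities in (4.5) and using (4.3), we obtain

$$p\le\gamma(n,k)-\gamma(n-s,k-1)+\varepsilon/2.$$

Since $\gamma(n,k)\le\Gamma(n,m)$, this proves (4.4). ∎

**Lemma 4.4.** *If $\mathcal W$ is $\varepsilon$-thin and has dimension $n$, then $\dim\mathcal T(\mathcal W)\le n(n+3)/4+\varepsilon n/2$.*

**Proof.** We use induction on $n$, the case $n=0$ being trivial. Choose $k$ such that row $k$ is not identically zero on $\mathcal W$. Let $\mathcal B$ be the space of $k$th rows and $m=\dim\mathcal B$, so that $1\le m\le n$. The matrices in $\mathcal W$ with zero $k$th row form a space $\mathcal W'$ of dimension $n-m$.

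Map an array in $\mathcal T(\mathcal W)$ to the array with elements $s_{ijl}=t_{ij,kl}$. By symmetry, row $i$ of $S_l=T_{kl}$ equals row $k$ of $T_{il}$. Hence the kernel of this map lies in $\mathcal T(\mathcal W')$, and its image lies in $\mathcal S\big(\mathcal W\cap(\mathbb F^I\otimes\mathcal B)\big)$.

By Lemma 4.3, the monotonicity of $\Gamma$, and (4.2), the image has dimension at most $\gamma(n,m)+\varepsilon m/2$. The induction hypothesis gives

$$\dim\mathcal T(\mathcal W)\le\frac{(n-m)(n-m+3)}4+\frac{m(2n-m+3)}4+\frac{\varepsilon n}2=\frac{n(n+3)}4+\frac{\varepsilon n}2.\qquad∎$$

Now let $\mathcal W=\Phi(\mathbb F^R)$ and $D\in\mathcal K$. The array (2.3) has its slices $T_{kl}$ in $\mathcal W$. It is symmetric in $(j,l)$ by Lemma 2.1, and it is unchanged when the pairs $(i,j)$ and $(k,l)$ are exchanged. It is therefore also symmetric in $(i,k)$, and lies in $\mathcal T(\mathcal W)$.

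The matrices $a_gb_g^T$ are linearly independent, so the array determines $D$. By (2.2) and Lemma 4.4,

$$R+\nu\le R(R+3)/4+\varepsilon R/2.$$

This proves Proposition 4.2. ∎

### 4.2. Proof of Theorem 4.1

By (1.2), every rank-1 matrix in $\mathcal W=\Phi(\mathbb F^R)$ is a multiple of some $a_gb_g^T$. Let $\mathcal A$ and $\mathcal B$ have dimensions $\alpha,\beta\ge1$, and let $n$ be the left-hand side of (4.1).

(a) Let $\mathbb F=\mathbb C$. The matrices of rank at most 1 in $\mathcal A\otimes\mathcal B$ form an irreducible variety of dimension $\alpha+\beta-1$. Membership of $\mathcal W$ imposes $\alpha\beta-n$ homogeneous linear equations. By (D), the intersection has dimension at least $n-(\alpha-1)(\beta-1)$. It is contained in finitely many lines, so this number is at most 1. Thus $\mathcal W$ is $0$-thin, and Proposition 4.2 applies.

(b) Let $\mathbb F=\mathbb R$. We show that $\mathcal W$ is $\sqrt R$-thin. By symmetry we may assume $\alpha\le\beta$. If $\alpha=1$, then every nonzero matrix in the intersection has rank 1, so $n\le1$.

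If $\alpha\ge2$, choose a nonzero $f\in\mathcal A$ that is proportional to no $a_g$. The $\beta$-dimensional space $\{fb^T:b\in\mathcal B\}$ meets $\mathcal W$ only in zero. Hence

$$n\le\alpha\beta-\beta=(\alpha-1)(\beta-1)+(\alpha-1).$$

This gives (4.1) if $\alpha-1\le\sqrt R$. Otherwise $n\le R\le(\alpha-1)(\beta-1)$, and (4.1) holds as well. Now apply Proposition 4.2.

(c) By [9, Corollary 1.7], a generic solution over either field is unique if $3\le I\le J\le R\le K$ and $R\le(I-1)(J-1)$. For large $R$, take $I=J=\lceil\sqrt R\rceil+1$. Then $U$ has $I^2(I-1)^2/4=R^2/4+O(R^{3/2})$ rows. Together with (a) and (b), this proves the claim. ∎

## 5. Rank deficiency in Indscal

In this section $B=A$ and $U=\tilde A\odot\tilde A$. Our first result locates the point at which the answer to Stegeman's question changes. It extends [19, Lemma 5.5], which treats $r_A=R-1$.

**Theorem 5.1.** *Let $k_C=R$, and suppose that $r_A\ge R-2$ or $R\le6$. Over either field, the following are equivalent.*

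*(i) The Indscal solution is unique.*

*(ii) $U$ has full column rank.*

*(iii) Any two or three columns of $A$ are linearly independent, and any five columns have rank at least 4.*

*For $R=7$ and $r_A=4$, there is a real solution that is unique over $\mathbb C$ and violates (ii).*

The second result gives the growth of the nullity beyond that point.

**Theorem 5.2.** *Let $k_C=R$ and $r_A=R-c$, and let $y$ be a positive integer with $c\le y(y+1)/2$. If the Indscal solution is unique over $\mathbb F$, then*

$$\nu\le\binom{y+2}3+\binom{y+3}4. \tag{5.1}$$

*Among such unique solutions, the largest $\nu$ for given $c$ is $c^2/6+O(c^{3/2})$, and the smallest rank of $U$ for given $R$ is $R^2/3+O(R^{3/2})$.*

Both proofs rest on one reduction, which we give first. The example is in Section 5.3.

### 5.1. Reduction to c quadratic forms

Assume that $\Phi$ is injective. We may take $I=r_A$ and let the first row of $A$ have no zero element. Identify fully symmetric $k$-way arrays with forms of degree $k$ in $x_1,\dots,x_I$. Then $\mathcal W=\Phi(\mathbb F^R)$ has the basis $(a_g^Tx)^2$, $g=1,\dots,R$.

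Let $\partial=\partial/\partial x_1$ and $\mathcal Q=\{w\in\mathcal W:\partial w=0\}$. Since $\partial(a_g^Tx)^2=2a_{1g}\,a_g^Tx$, the map $\partial$ has rank $r_A$ on $\mathcal W$. Hence $\dim\mathcal Q=c$.

Let $\mathcal W_k$ be the space of forms of degree $k$ whose partial derivatives of order $k-2$ all lie in $\mathcal W$. Define $\mathcal Q_k$ in the same way.

**Lemma 5.3.** *If $\Phi$ is injective, then $\nu\le\dim\mathcal Q_3+\dim\mathcal Q_4$.*

**Proof.** For $D\in\mathcal K$, the array (2.3) is symmetric in $(i,k)$ and in $(j,l)$, as in Section 4.1. Since $B=A$, it is also symmetric in $(i,j)$, and hence fully symmetric. Thus $R+\nu\le\dim\mathcal W_4$.

For $k=3,4$, the derivative $\partial$ maps $\mathcal W_k$ to $\mathcal W_{k-1}$, and its kernel lies in $\mathcal Q_k$. Therefore $\dim\mathcal W_4\le R+\dim\mathcal Q_3+\dim\mathcal Q_4$. ∎

### 5.2. Proofs of Theorems 5.1 and 5.2

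**Proof of the equivalence in Theorem 5.1.** We know that (ii) implies (i).

Next, (i) implies (iii), for any $R$ and $r_A$. Indeed, (i) gives $k_A\ge2$ and linear independence of the matrices $a_ga_g^T$. If three columns spanned a plane, their matrices $a_ga_g^T$ would span all symmetric matrices on that plane. Infinitely many nonproportional ones have rank 1, contrary to (1.2).

If five columns spanned a 3-dimensional space, their matrices would span a hyperplane in the 6-dimensional space of symmetric matrices on it. The condition that $ff^T$ lies in this hyperplane is one homogeneous quadratic equation in three variables. It has five nonproportional solutions. Over $\mathbb R$ the quadratic form is therefore indefinite or of rank 1, and over either field there are infinitely many nonproportional solutions. This again contradicts (1.2).

Finally, assume (iii). If $R\le6$, then (iii) implies $r_A\ge R-2$, so $c\le2$ in both cases of the theorem. Let $d\in\mathbb C^R$ have $\omega=\omega(d)\ge2$, and let $\rho$ be the rank of the corresponding columns of $A$. Sylvester's inequality gives $\operatorname{rank}\Phi(d)\ge2\rho-\omega$. This is at least 2, by (iii) if $\omega\le5$, and by $\rho\ge\omega-2$ if $\omega\ge6$. Hence (1.2) holds over $\mathbb C$, and we continue over $\mathbb C$.

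The only squares of linear forms in $\mathcal W$ are the multiples of the $(a_g^Tx)^2$. Since $a_{1g}\ne0$, the space $\mathcal Q$ contains no nonzero square.

Suppose $\mathcal Q_3$ contains a nonzero cubic. Its first derivatives span a subspace of $\mathcal Q$ of dimension $m\in\{1,2\}$. After a linear change of variables, the cubic involves only $m$ variables. If $m=1$, its derivative is a square. If $m=2$, its derivatives span a pencil of binary quadratic forms. Such a pencil has a nonzero member with zero discriminant, which is a square. Both cases are impossible.

Thus $\mathcal Q_3=0$, which implies $\mathcal Q_4=0$. Lemma 5.3 gives (ii). ∎

**Proof of Theorem 5.2.** Let polynomials act on forms as differential operators, and let $\mathfrak a$ be the ideal generated by the quadratic operators that annihilate $\mathcal Q$. For $k\ge2$, the space $\mathcal Q_k$ is the annihilator of the degree-$k$ part of $\mathfrak a$. So $h_k=\dim\mathcal Q_k$ is the Hilbert function of the quotient by $\mathfrak a$.

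By Macaulay's theorem [2, Section 4.2], the Hilbert function of any quotient of a polynomial ring by a homogeneous ideal satisfies

$$h_k\le\binom{y+k-1}k\quad\Longrightarrow\quad h_{k+1}\le\binom{y+k}{k+1}.$$

We have $h_2=c\le\binom{y+1}2$. Two applications of this implication, followed by Lemma 5.3, give (5.1).

With $y=\lceil\sqrt{2c}\rceil$ we get $\nu\le c^2/6+O(c^{3/2})$. Since $c<R$, we also get $\operatorname{rank}(U)\ge R^2/3-O(R^{3/2})$.

For the matching examples we use two known facts.

- A generic Indscal solution over either field is unique if $4\le I<R\le K$ and $R\le I(I-1)/2$ [9, Proposition 1.11].
- After its redundant rows are deleted, $U$ has $I^2(I^2-1)/12$ rows [21]. This number is the left-hand side of (5.4) in [19].

For large $R$, the choice $I=\lceil\sqrt{2R}\rceil+1$ gives $\operatorname{rank}(U)\le R^2/3+O(R^{3/2})$. For large $c$, the choice $I=\lceil\sqrt{2c}\rceil+3$ and $R=I+c$ gives $\nu\ge c^2/2-c^2/3-O(c^{3/2})$. ∎

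### 5.3. An example

It remains to prove the last statement of Theorem 5.1. Let $C=I_7$ and

$$A=\begin{bmatrix}1&1&1&1&1&1&1\\0&1&0&1&1&0&1\\0&0&1&1&0&1&1\\0&0&0&0&1&1&2\end{bmatrix}.$$

Call the coordinates $(w,x,y,z)$. The monomials $w^2,wx,wy,xy$ are linearly independent on the first four columns. The monomials $wz,xz,yz$ vanish on those columns and are linearly independent on the last three. Hence $\Phi$ is injective.

Every column satisfies

$$x(x-w)=0,\qquad y(y-w)=0,\qquad z(z-x-y)=0. \tag{5.2}$$

For $f=(w,x,y,z)^T$, these equations are linear in $ff^T$. So $\Phi(d)=ff^T$ implies that $f$ satisfies (5.2). If $w=0$, then $f=0$. If $w=1$, then $x,y\in\{0,1\}$ and $z\in\{0,x+y\}$, which gives exactly the seven columns of $A$. Thus (1.2) holds over $\mathbb C$.

Let $\bar a_h$ contain the last three elements of $a_h$. Column $(1,h)$ of $U$ equals $\bar a_h\otimes\bar a_h$, apart from zero rows. Direct calculation shows that

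$$2\bar a_2\bar a_2^T+2\bar a_3\bar a_3^T-\bar a_4\bar a_4^T-2\bar a_5\bar a_5^T-2\bar a_6\bar a_6^T+\bar a_7\bar a_7^T=O.$$

Hence $U$ does not have full column rank. ∎

## 6. Discussion

The rank of $U$ has mainly served as a sufficient condition for uniqueness when $C$ has full column rank. Our results show that it also provides necessary conditions, for all ranks of $A$ and $B$. If $\nu$ exceeds $c(c-1)/2$ or $R(R-1)/4$, then a second complex decomposition exists. Condition (1.2) passes to subsets of the components, so both tests may be applied to any subset as well.

The results also mark the limits of the equivalence in [19] between uniqueness and full column rank of $U$. For CP it holds up to $c=1$, after which the largest nullity for a solution unique over $\mathbb C$ is exactly $c(c-1)/2$. For Indscal it holds up to $c=2$, after which the largest nullity grows like $c^2/6$. Stegeman's results are the same over both fields. Section 3.4 shows that their extension to larger $c$ is not.

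Theorem 3.1 can be written as $\operatorname{rank}(U)\ge(R-1)r_A-r_A(r_A-1)/2$. Han and Kwak [11] proved a bound of the same shape for the number of quadrics containing a projective variety, under a hypothesis on linear syzygies. Our bound concerns the span of the $2\times2$ minors and needs no such hypothesis.

Three questions remain open. We have not determined the largest nullity of a CP solution unique over $\mathbb C$ for each pair $(R,c)$ with $R\le2c$. We do not know the second-order terms in Theorems 4.1(c) and 5.2. Nor do we know the best bound in terms of $c$ for CP solutions that are unique over $\mathbb R$ only.

## References

[1] J. Brachat, P. Comon, B. Mourrain, E. Tsigaridas, Symmetric tensor decomposition, Linear Algebra Appl. 433 (2010) 1851–1872.

[2] W. Bruns, J. Herzog, Cohen–Macaulay Rings, revised ed., Cambridge University Press, 1998.

[3] R.L. Bryant, S.S. Chern, R.B. Gardner, H.L. Goldschmidt, P.A. Griffiths, Exterior Differential Systems, Springer, 1991.

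[4] J.D. Carroll, J.J. Chang, Analysis of individual differences in multidimensional scaling via an N-way generalization of Eckart–Young decomposition, Psychometrika 35 (1970) 283–319.

[5] R.E. Curto, L.A. Fialkow, Solution of the truncated complex moment problem for flat data, Mem. Amer. Math. Soc. 119 (1996).

[6] J. Dastidar, T. Weicht, A.S. Wein, Improving the threshold for finding rank-1 matrices in a subspace, arXiv:2504.17947, 2025.

[7] L. De Lathauwer, A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization, SIAM J. Matrix Anal. Appl. 28 (2006) 642–666.

[8] I. Domanov, L. De Lathauwer, On the uniqueness of the canonical polyadic decomposition of third-order tensors, Parts I and II, SIAM J. Matrix Anal. Appl. 34 (2013) 855–875 and 876–903.

[9] I. Domanov, L. De Lathauwer, Generic uniqueness conditions for the canonical polyadic decomposition and INDSCAL, SIAM J. Matrix Anal. Appl. 36 (2015) 1567–1589. Statement numbers refer to arXiv:1405.6238.

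[10] I. Domanov, L. De Lathauwer, Canonical polyadic decomposition of third-order tensors: relaxed uniqueness conditions and algebraic algorithm, Linear Algebra Appl. 513 (2017) 342–375.

[11] K. Han, S. Kwak, Analysis on some infinite modules, inner projection, and applications, Trans. Amer. Math. Soc. 364 (2012) 5791–5812.

[12] R.A. Harshman, Foundations of the Parafac procedure, UCLA Working Papers in Phonetics 16 (1970) 1–84.

[13] T. Jiang, N.D. Sidiropoulos, Kruskal's permutation lemma and the identification of Candecomp/Parafac and bilinear models with constant modulus constraints, IEEE Trans. Signal Process. 52 (2004) 2625–2636.

[14] N. Johnston, B. Lovitz, A. Vijayaraghavan, Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond, Proc. IEEE FOCS, 2023.

[15] J.B. Kruskal, Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics, Linear Algebra Appl. 18 (1977) 95–138.

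[16] B. Lovitz, F. Petrov, A generalization of Kruskal's theorem on tensor decomposition, Forum Math. Sigma 11 (2023) e27.

[17] G. Pólya, G. Szegő, Problems and Theorems in Analysis II, Springer, 1976.

[18] I.R. Shafarevich, Basic Algebraic Geometry, Vols. 1 and 2, third ed., Springer, 2013.

[19] A. Stegeman, On uniqueness conditions for Candecomp/Parafac and Indscal with full column rank in one mode, Linear Algebra Appl. 431 (2009) 211–227.

[20] A. Stegeman, J.M.F. Ten Berge, Kruskal's condition for uniqueness in Candecomp/Parafac when ranks and k-ranks coincide, Comput. Statist. Data Anal. 50 (2006) 210–220.

[21] A. Stegeman, J.M.F. Ten Berge, L. De Lathauwer, Sufficient conditions for uniqueness in Candecomp/Parafac and Indscal with random component matrices, Psychometrika 71 (2006) 219–229.

[22] V. Strassen, Rank and optimal computation of generic tensors, Linear Algebra Appl. 52/53 (1983) 645–685.
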